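# Sharp Lower Bounds for the Stability Constants of ℓ¹-Minimization in Redundant Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—For sparse signals, ℓ¹-regularization of an ill-posed equation can achieve an error proportional to the noise level. We study how small the constant of proportionality can be made by choosing the frame. Fix $s\ge2$ and let $e_1,e_2,\dots$ be orthonormal signals with a bounded number of nonzero frame coefficients. Let $C_n$ be the worst constant among the $s$-term combinations of $e_1,\dots,e_n$. For periodic deconvolution with a Gaussian kernel we prove $C_n\ge\exp(\kappa s^2\log^2n)$ for some $\kappa>0$ and all large $n$, in every such frame and for every parameter choice. In contrast, for suitable $e_n$ a non-convex method has constant at most $n^{1/2+o(1)}$. For singular values of order $k^{-p}$ with $p>1/2$ we prove $C_n\ge\kappa\sqrt n(\log n)^{2p-1/2}$ for infinitely many $n$. Up to the value of $\kappa$, both bounds are attained by orthonormal bases adapted to the operator and to $s$.**

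***Index Terms*—Inverse problems, ℓ¹-minimization, frames, analysis prior, deconvolution, noise amplification, lower bounds.**

## I. Introduction

Let $\mathbf K\colon\mathcal U\to\mathcal V$ be a compact linear operator between Hilbert spaces, with singular values $\sigma_1\ge\sigma_2\ge\dots>0$. We consider the recovery of a signal $u_\star$ from data $v_\delta$ with

$$\|\mathbf Ku_\star-v_\delta\|\le\delta. \tag{I.1}$$

Since $\sigma_k\to0$, direct inversion amplifies the noise without bound. Sparsity of $u_\star$ can restore a finite amplification factor. This paper is concerned with the size of that factor.

### A. Sparse ℓ¹-Regularization

Given a frame $\mathcal D=\{\phi_\omega:\omega\in\Omega\}$ of $\mathcal U$, put $\mathrm R(u):=\sum_\omega|\langle\phi_\omega,u\rangle|$. The two standard reconstruction methods are

$$\text{minimize }\ \mathrm R(u)\quad\text{such that}\quad\|\mathbf Ku-v_\delta\|\le\delta, \tag{I.2}$$

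$$\text{minimize }\ \|\mathbf Ku-v_\delta\|^2+\alpha\,\mathrm R(u). \tag{I.3}$$

Haltmeier [1] proved that both have error at most $c\delta$, with $\alpha$ proportional to $\delta$, for redundant and non-tight frames. His hypotheses are that $u_\star$ has finitely many nonzero frame coefficients, that a source condition holds, and that $\mathbf K$ is injective on a finite dimensional space spanned by dual frame elements. The constant $c$ is explicit in the norms of the source element and of the inverse of $\mathbf K$ on that space.

### B. The Size of the Constants

An invertible discretization of $\mathbf K$ also gives a linear estimate, so the benefit of sparsity lies in the value of $c$. For deconvolution, it is suggested in [1, Sec. I-D] that $c$ may stay moderate for sparse signals of high frequency, provided that the frame is sufficiently uncorrelated with the Fourier basis.

To find the limits of this idea, we give the designer a free choice of a frame and of an orthonormal sequence $(e_n)$ of signals, in any order. We only require that each $e_n$ has at most $s_0$ nonzero frame coefficients. For example, $\mathcal D=\{e_n\}$ may be any orthonormal basis. Or $\mathcal D$ may be a frame given by an oversampled filter bank with finite filters on $\ell^2(\mathbb Z)$, with the unit impulses as $e_n$.

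Let $C_n$ be the worst noise amplification among the $s$-term combinations of $e_1,\dots,e_n$ (see Definition II.1). We ask how slowly $C_n$ can grow.

### C. Main Results

Fix $s\ge2$. We determine the slowest growth that can be maintained for all large $n$ for two classes of operators:

- **(P)** $\sigma_k\asymp k^{-p}$ with $p>1/2$.
- **(E)** $\exp(-\tau_2k^\beta)\le\sigma_k\le\exp(-\tau_1k^\beta)$ for all large $k$, with $\beta,\tau_1,\tau_2>0$.

For $\kappa>0$ define

$$\Theta_\kappa(n):=\sqrt n\cdot\begin{cases}\kappa\,(\log n)^{2p-1/2}&\text{in case (P)},\\[2pt] \exp\big(\kappa\,(s\log^2n)^{\beta/(\beta+1)}\big)&\text{in case (E) with }\beta<1,\\[2pt] \exp\big(\kappa\,(s\log n)^{\beta}\big)&\text{in case (E) with }\beta\ge1.\end{cases} \tag{I.4}$$

Theorem III.6 states the following.

1. For every admissible frame and sequence there is $\kappa>0$ with $C_n\ge\Theta_\kappa(n)$ for infinitely many $n$, and for all large $n$ if $\beta\ge1$. This holds even as $\delta\to0$ and when an oracle selects the regularization parameter.
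2. Some orthonormal basis, depending on $\mathbf K$ and $s$, gives $C_n\le\Theta_{\kappa'}(n)$ for all large $n$.
3. For another orthonormal basis, a non-convex method has constants of strictly smaller order.

Convolution on the circle with a periodized Gaussian satisfies (E) with $\beta=2$. Here no admissible frame has polynomially bounded constants, even for $s=2$, while the non-convex method achieves $n^{1/2+o(1)}$. For a general $\mathbf K$, polynomial growth of $C_n$ is attainable if and only if the singular values decay at most exponentially (Corollary III.7).

### D. Relations to Prior Work

Conditions for a linear rate are well understood for orthonormal bases [2], [3] and in finite dimensions [4], [5]. In particular, by [3], injectivity gives a finite constant for every sparse signal in an orthonormal basis. Optimal rates and constants have been studied for specific systems, such as wavelets [6] and spikes on a grid [7]. The fastest possible decay of coherence is studied in [8]. The factor $\sqrt n$ in (I.4) comes from a trace constraint of the kind used in [9]. We know of no earlier result that determines the optimal constants over frames for a given operator.

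The closest lower bound is [10, Lemma 2.4], see also [11]. It says that a matrix for which ℓ¹-minimization recovers all $s$-sparse vectors in $\mathbb R^n$, $s\ge2$, has rank at least of order $s\log(n/s)$. This places no restriction on an injective operator. Our first inequality, (III.3), adapts the volume argument of [10] to singular values and to frames.

That inequality is too weak in case (P) and for $\beta<1$. The main new ingredient is (III.4), which shows that the requirements of about $\log n$ different index scales add up, so that $s\log^2n$ replaces $s\log n$. Its proof uses geometrically weighted superpositions of code words, as in [12], and Gaussian channel capacity, which was applied to sparse recovery in [13]. The code words are the polynomial designs of [14], thinned out by means of the dual frame. The upper bounds use blockwise random matrices, as in multiscale compressed sensing [15].

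## II. Notation and Preliminaries

The spaces $\mathcal U$ and $\mathcal V$ are real and separable, and $\mathbf K$ is compact with infinite rank. Its right singular vectors are denoted by $f_k$, so that $\|\mathbf Kh\|^2=\sum_k\sigma_k^2\langle f_k,h\rangle^2$. Logarithms are natural.

### A. Frames and Stability Constants

Let $0<a\le b$ be frame bounds of $\mathcal D$, that is, $a\|u\|^2\le\sum_\omega\langle\phi_\omega,u\rangle^2\le b\|u\|^2$ for all $u$. The canonical dual frame $\{\psi_\omega\}$ has upper frame bound $1/a$ and satisfies

$$\|u\|^2=\sum_\omega\langle\phi_\omega,u\rangle\langle\psi_\omega,u\rangle. \tag{II.1}$$

For an orthonormal sequence $(e_n)$, let $\Sigma_{s,n}$ be the set of linear combinations of at most $s$ of the vectors $e_1,\dots,e_n$.

**Definition II.1.** For data $v\in\mathcal V$, let $\mathrm{Sol}(v)$ consist of all minimizers of (I.2), with any radius in the constraint, and of (I.3), with any $\alpha>0$. Set

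$$c(u):=\limsup_{\delta\to0}\ \sup_{\|v-\mathbf Ku\|\le\delta}\frac{\operatorname{dist}(u,\mathrm{Sol}(v))}{\delta},\qquad C_n:=\sup_{u\in\Sigma_{s,n}}c(u).$$

If either method, with any parameter choice, recovers $u$ with error at most $c\delta$ for all small $\delta$, then $c\ge c(u)$. This applies in particular to the constants of [1, Theorem III.8].

### B. Gaussian Matrices and Gaussian Noise

We use the following known facts.

**Lemma II.2.** *Let $\Gamma$ be a $d\times q$ matrix with independent standard normal entries.*

1. *For every fixed matrix $W$ we have $\mathbb E\|\Gamma W\|\le\|W\|_F+\sqrt d\,\|W\|$.*
2. *If $2\le q\le d/2$ and $0<\varepsilon<1$, then the smallest singular value of $\Gamma$ is below $\varepsilon\sqrt d/6$ with probability at most $\varepsilon^{d/2}$.*
3. *There is an absolute constant $B\ge64$ with the following property. If $N\ge q>d\ge Bs\log N$, then with probability greater than $1/2$,*
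$$\|x_S\|_1\le\tfrac12\|x_{S^c}\|_1+2\sqrt{s/d}\,\|\Gamma x\|_2\qquad\text{for all }x\in\mathbb R^q,\ |S|\le s.$$

*Proof:* Items 1 and 2 follow from [16, Propositions 10.1 and A.3]. In Item 3, the restricted isometry constant of order $2s$ of $\Gamma/\sqrt d$ is at most $1/3$ with the stated probability [17, Theorem 9.2]. The inequality then follows from [17, Theorem 6.13] and the constants in its proof. ∎

**Lemma II.3.** *Let one of $T$ points of a Euclidean space be chosen uniformly at random and denote it by $y$. Let $Z\sim\mathcal N(0,\nu^2\mathrm{Id})$ be independent of this choice. If the choice can be identified from $y+Z$ with probability at least $1/2$, then*
$$\log(T/4)\le\log\det\big(\mathrm{Id}+\nu^{-2}\operatorname{Cov}(y)\big).$$

*Proof:* By Fano's inequality, the mutual information between the choice and $y+Z$ is at least $\frac12\log T-\log2$. It is at most half of the right hand side, because Gaussian laws maximize entropy for a given covariance [18]. ∎

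## III. Optimal Stability Constants

The lower bounds are proved under the following assumption.

**Assumption III.1.** *We have $s\ge2$, the family $\mathcal D$ is a frame of $\mathcal U$ with bounds $a\le b$, and $(e_n)$ is an orthonormal sequence. For each $n$, at most $s_0$ of the coefficients $\langle\phi_\omega,e_n\rangle$ are nonzero.*

We put
$$A:=\sqrt{s_0b/a},\qquad\gamma:=\frac1{800\log(10A)},\qquad r:=\lfloor s/2\rfloor.$$
Rescaling the frame changes neither $A$ nor $\mathrm{Sol}(v)$. We therefore take $a=1$, which gives $\mathrm R(e_n)\le A$.

### A. Separation of Sparse Signals

The first lemma is a quantitative converse result in the spirit of [2].

**Lemma III.2.** *If $C_n<\infty$, then for all $u\in\Sigma_{s,n}$ and all $w$ with $\mathrm R(w)<\infty$,*

$$\mathrm R(u)-\mathrm R(w)\le A\sqrt s\,C_n\|\mathbf K(u-w)\|. \tag{III.1}$$

*Proof:* Fix $\varepsilon>0$. For $\theta\in(0,1)$ put $w_\theta:=u+\theta(w-u)$, $v:=\mathbf Kw_\theta$ and $\delta:=\theta(\|\mathbf K(u-w)\|+\varepsilon)$. For small $\theta$ there is $z\in\mathrm{Sol}(v)$ with $\|z-u\|\le(C_n+\varepsilon)\delta$. Since $w_\theta$ has zero residual, either minimization problem gives $\mathrm R(z)\le\mathrm R(w_\theta)$.

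Let $S$ be the support of the frame coefficients of $u$, so that $|S|\le ss_0$. By convexity and the Cauchy–Schwarz inequality,
$$\theta\big(\mathrm R(u)-\mathrm R(w)\big)\le\mathrm R(u)-\mathrm R(z)\le\sum_{\omega\in S}|\langle\phi_\omega,u-z\rangle|\le A\sqrt s\,(C_n+\varepsilon)\delta.$$
Divide by $\theta$ and let $\varepsilon\to0$. ∎

In a redundant frame, the coefficients of different $e_n$ can cancel. The next lemma selects many signals for which this cancellation is limited.

**Lemma III.3.** *Let $C_n<\infty$ and $I\subset\{1,\dots,n\}$ with $|I|\ge s^{10}$. There is a set $\mathcal C$ of signals, each a sum of $r$ distinct vectors $e_i$ with $i\in I$, such that the following hold.*

1. *$|I|^{s/12}\le|\mathcal C|\le|I|^r$.*
2. *If $u$ is uniformly distributed on $\mathcal C$, then $\mathbb E\langle u,h\rangle^2\le s^6|I|^{-1}\sum_{i\in I}\langle e_i,h\rangle^2$ for all $h\in\mathcal U$.*
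3. *For distinct $u,u'\in\mathcal C$ and every $w$ with $\mathrm R(w)\le r/4$,*

$$\|\mathbf K(u-u'-w)\|\ge\frac1{7AC_n}. \tag{III.2}$$

*Proof:* Call distinct $i,i'\in I$ adjacent if, for some $\omega$, both $|\langle\psi_\omega,e_i\rangle|$ and $|\langle\psi_\omega,e_{i'}\rangle|$ exceed $1/s$. Every row and every column of the matrix $(\langle\psi_\omega,e_i\rangle)$ has Euclidean norm at most one, and hence fewer than $s^2$ such entries. All degrees are therefore less than $s^4$. Greedy selection gives a set $I'\subset I$ of pairwise non-adjacent indices with $|I'|\ge|I|/s^4$.

By Bertrand's postulate there is a prime $q$ with $|I|/(2rs^4)\le q\le|I|/(rs^4)$. It satisfies $q\ge|I|/s^5\ge\sqrt{|I|}>r$. Label $rq$ distinct elements of $I'$ as $i(l,x)$, where $1\le l\le r$ and $x\in\mathbb F_q$. Let $\mathcal C$ consist of the signals
$$\sum_{l=1}^re_{i(l,g(l))},\qquad g\in\mathbb F_q[X],\quad\deg g<\lceil r/2\rceil.$$
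Then $|\mathcal C|=q^{\lceil r/2\rceil}$, which gives Item 1 because $r\ge s/3$.

For uniformly distributed $g$, each value $g(l)$ is uniform on $\mathbb F_q$. The Cauchy–Schwarz inequality gives $\mathbb E\langle u,h\rangle^2\le(r/q)\sum_{i\in I}\langle e_i,h\rangle^2$, and Item 2 follows.

For Item 3, let $h:=u-u'\in\Sigma_{s,n}$. The two polynomials agree in at most $r/2$ points, so $\|h\|^2\ge r$. Non-adjacency gives $|\langle\psi_\omega,h\rangle|\le1+(s-1)/s\le2$ for every $\omega$. Thus (II.1) implies $\mathrm R(h)\ge r/2$, and (III.1) yields $r/4\le A\sqrt s\,C_n\|\mathbf K(h-w)\|$. In particular $C_n>0$. Finally, $4\sqrt s/r\le4\sqrt3<7$. ∎

### B. Main Estimates

The first two theorems need no assumption on the decay of the singular values.

**Theorem III.4 (Lower bounds).** *Suppose that Assumption III.1 holds, that $N\ge(10As)^{20}$, and that $C_N<\infty$. With $m:=\lfloor\gamma s\log N\rfloor$ we have*

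$$C_N^2\sum_{k=m+1}^{m+N}\sigma_k^2\ \ge\ \frac N{(14As)^2}. \tag{III.3}$$

*Moreover, $L_N:=\max\{C_n/\sqrt n:\sqrt N\le n\le N\}$ satisfies*

$$\sum_{k=1}^N\log\big(1+1600A^2s^7L_N^2\,\sigma_k^2\log N\big)\ \ge\ \gamma s\log^2N. \tag{III.4}$$

**Theorem III.5 (Upper bounds).** *Let $N_1\ge3$ be so large that $\lceil Bs\log N\rceil<N/2$ for all $N\ge N_1$. Let $N_1,N_2,\dots$ be integers with $N_{i+1}\ge2N_i$, and put*
$$m_i:=\sum_{j\le i}\lceil Bs\log N_j\rceil,\qquad M_i:=\frac1{\sigma_{2m_i}}\sqrt{\frac{sN_i}{\log N_i}}.$$
*There is an orthonormal basis $\mathcal D=\{e_n\}$ of $\mathcal U$ with the following property. For all $i$, all $u_\star\in\Sigma_{s,N_i}$, all $\delta>0$ and all data satisfying (I.1), every minimizer of (I.2), and every minimizer of (I.3) with $\alpha=3\delta/(4M_i)$, lies within distance $9M_i\delta$ of $u_\star$.*

For the classes (P) and (E) these bounds match.

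**Theorem III.6.** *Let $s\ge2$ be fixed, let $\mathbf K$ satisfy (P) or (E), and let $\Theta_\kappa$ be given by (I.4).*

1. *Under Assumption III.1 there is $\kappa>0$ such that $C_n\ge\Theta_\kappa(n)$ for infinitely many $n$. In case (E) with $\beta\ge1$, this holds for all large $n$.*
2. *There are an orthonormal basis $\mathcal D=\{e_n\}$ and $\kappa'>0$ such that, for all large $n$ and all $\delta>0$, the program (I.2) recovers every $u_\star\in\Sigma_{s,n}$ with error at most $\Theta_{\kappa'}(n)\,\delta$. So does (I.3), with a ratio $\alpha/\delta$ depending on $n$. In particular, $C_n\le\Theta_{\kappa'}(n)$.*
3. *There are an orthonormal basis $\{e_n\}$ and a non-convex method, using $s$, $\delta$ and $v_\delta$, that recovers every $u_\star\in\Sigma_{s,n}$ with error at most $2\mu_n\delta$. Here, as $n\to\infty$,*
$$\mu_n=O\big(\sqrt n(\log n)^p\big)\ \text{ in case (P)},\qquad\mu_n\le\sqrt n\,\exp\big(O((s\log n)^{\beta/(\beta+1)})\big)\ \text{ in case (E)}.$$

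*In case (E), $\kappa$ depends only on $A,\beta,\tau_1$, and $\kappa'$ only on $\beta,\tau_2$.*

**Corollary III.7.** *Let $s\ge2$ and let $\mathbf K$ be any compact operator of infinite rank. A frame and a sequence satisfying Assumption III.1 with $C_n\le n^{O(1)}$ exist if and only if $\liminf_k\sigma_k^{1/k}>0$.*

The proofs are given in Subsections III-C to III-E.

**Remark III.8.** The proof of Theorem III.4 uses the constants $C_n$ only through (III.1). A source condition $\mathbf K^T\lambda\in\partial\mathrm R(u)$ gives the same inequality with $\|\lambda\|$ in place of $A\sqrt s\,C_n$. The lower bounds therefore also apply to the worst-case norm of the source element.

On the other hand, $\mu_n$ will be a bound for the inverse of $\mathbf K$ on the span of any $2s$ of the vectors $e_1,\dots,e_n$. For Gaussian deconvolution in the basis of Item 3, all these inverses have norm at most $n^{1/2+o(1)}$, while the source elements must grow superpolynomially.

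### C. Proof of Theorem III.4

*Proof of (III.3).* Let $\mathbf P$ be the orthogonal projector onto the span of $\mathbf Kf_1,\dots,\mathbf Kf_m$, and put $\varepsilon^2:=N^{-1}\sum_{k=m+1}^{m+N}\sigma_k^2$. Ky Fan's maximum principle gives
$$\sum_{i\le N}\|(\mathrm{Id}-\mathbf P)\mathbf Ke_i\|^2\le N\varepsilon^2.$$
Hence the set $I$ of indices $i\le N$ with $\|(\mathrm{Id}-\mathbf P)\mathbf Ke_i\|\le\sqrt2\,\varepsilon$ has at least $N/2$ elements.

Take $\mathcal C$ from Lemma III.3 and let $Q$ be the convex hull of $\mathcal C\cup(-\mathcal C)$. Every $w\in Q$ satisfies
$$\mathrm R(w)\le rA,\qquad\|(\mathrm{Id}-\mathbf P)\mathbf Kw\|\le\sqrt2\,r\varepsilon.$$

Put $\eta:=1/(8A)$. The sets $\mathbf{PK}(u+\eta Q)$, $u\in\mathcal C$, are contained in $(1+\eta)\mathbf{PK}Q$. If they were pairwise disjoint, comparing volumes in the span of $\mathbf{PK}Q$ would give
$$|\mathcal C|\le(1+8A)^m\le N^{s/800}.$$
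This contradicts $|\mathcal C|\ge(N/2)^{s/12}$.

Consequently $\mathbf{PK}(u-u'-w)=0$ for some distinct $u,u'\in\mathcal C$ and some $w\in2\eta Q$. Since $\mathrm R(w)\le r/4$, inequality (III.2) gives
$$\frac1{7AC_N}\le\|(\mathrm{Id}-\mathbf P)\mathbf K(u-u'-w)\|\le(2+2\eta)\sqrt2\,r\varepsilon\le2s\varepsilon,$$
which is (III.3). ∎

*Proof of (III.4).* We construct a family of signals that carries information on many index scales at once, and show that it can be decoded under Gaussian noise.

*Step 1: The family.* Put $\rho:=\lceil8A\rceil+1\le10A$ and $n_j:=\rho^{2j}$. Let $J$ be the set of integers $j$ with $\sqrt N\le n_j\le N$. Then
$$|J|\ge\frac{\log N}{4\log\rho}-1\ge\frac{\log N}{8\log\rho}.$$
The sets $I_j:=\mathbb N\cap(n_j/2,n_j]$, $j\in J$, are disjoint, and $|I_j|\ge n_j/2\ge\max\{s^{10},N^{1/4}\}$.

Let $\mathcal C_j$ be given by Lemma III.3 for $I_j$ and $n_j$. Choose $u_j\in\mathcal C_j$ independently and uniformly, and put
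$$U:=\sum_{j\in J}\rho^ju_j\ \in\ \mathcal X:=\operatorname{Span}\{e_1,\dots,e_N\}.$$
The number $T$ of possible values of $U$ satisfies
$$\log T\ge|J|\,\frac s{48}\log N\ge\frac{s\log^2N}{384\log(10A)}.$$
The last expression exceeds $4\log2$ by the assumption on $N$. Thus $\log(T/4)\ge\gamma s\log^2N$.

By independence and Item 2 of Lemma III.3,

$$\operatorname{Var}\langle U,h\rangle\le\sum_{j\in J}n_j\frac{s^6}{|I_j|}\sum_{i\in I_j}\langle e_i,h\rangle^2\le2s^6\|h\|^2. \tag{III.5}$$

*Step 2: Separation.* Let $\mathcal B:=\{w\in\mathcal X:\mathrm R(w)\le r/8\}$ and $\Delta:=1/(7AL_N)$. For distinct $u,u'\in\mathcal C_j$, consider the compact convex sets $\rho^j\mathbf K(u+\mathcal B)$ and $\rho^j\mathbf K(u'+\mathcal B)$. By (III.2), their distance is at least $\rho^j/(7AC_{n_j})\ge\Delta$. So there is a unit vector $\zeta\in\mathbf K\mathcal X$ such that $\langle\zeta,\cdot\rangle$ separates them with a gap of at least $\Delta$.

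Fix one such vector for each $j$ and each unordered pair, and call the resulting set $\mathcal Z$. Since $|\mathcal C_j|^2\le N^s$, we have $|\mathcal Z|\le N^{s+1}/2$.

Let $U\ne U'$ be two possible values, and let $j$ be the largest index with $u_j\ne u_j'$. The terms above $j$ cancel in $U-U'$. The terms below $j$ satisfy
$$\mathrm R\Big(\sum_{l\in J,\ l<j}\rho^{l-j}u_l\Big)\le\frac{rA}{\rho-1}\le\frac r8,$$
and likewise for $U'$. Therefore

$$|\langle\zeta,\mathbf KU-\mathbf KU'\rangle|\ge\Delta\qquad\text{for some }\zeta\in\mathcal Z. \tag{III.6}$$

*Step 3: Decoding.* Let $Z\sim\mathcal N(0,\nu^2\mathrm{Id})$ on $\mathbf K\mathcal X$ be independent of $U$, with $\nu^2:=\Delta^2/(16s\log N)$. The probability that $|\langle\zeta,Z\rangle|\ge\Delta/2$ for some $\zeta\in\mathcal Z$ is at most
$$2|\mathcal Z|\exp\big(-\Delta^2/(8\nu^2)\big)\le N^{1-s}\le\tfrac12.$$
Put $Y:=\mathbf KU+Z$. Outside this event, (III.6) shows that $U$ is the only possible value $U'$ with $|\langle\zeta,Y-\mathbf KU'\rangle|<\Delta/2$ for all $\zeta\in\mathcal Z$. Hence Lemma II.3 applies.

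By (III.5), the $k$-th eigenvalue of $\operatorname{Cov}(\mathbf KU)$ is at most $2s^6\sigma_k^2$. Since $\dim\mathbf K\mathcal X\le N$, we obtain
$$\gamma s\log^2N\le\sum_{k=1}^N\log\big(1+2s^6\sigma_k^2/\nu^2\big).$$
Finally, $2s^6/\nu^2=1568A^2s^7L_N^2\log N$, which proves (III.4). ∎

### D. Proof of Theorem III.5

The following lemma turns finite matrices into a basis of $\mathcal U$.

**Lemma III.9.** *Let $I_1,I_2,\dots$ be a partition of $\mathbb N$ into finite sets. Let $G_i\in\mathbb R^{d_i\times|I_i|}$ have orthonormal rows, with $d_i\ge1$ for all $i$ and $d_i<|I_i|$ for infinitely many $i$. Put $m_i:=d_1+\dots+d_i$. Then there is an orthonormal basis $(e_n)$ of $\mathcal U$ such that every $h=\sum_nx_ne_n$ satisfies*
$$\|\mathbf Kh\|^2\ge\sum_i\sigma_{2m_i}^2\|G_ix_{I_i}\|_2^2.$$

*Proof:* List the rows of $G_1,G_2,\dots$ in order and extend them by zero. This gives an orthonormal sequence $(g_k)$ in $\ell^2(\mathbb N)$. The orthogonal complements of $\{g_k\}$ in $\ell^2(\mathbb N)$ and of $\{f_{2k}\}$ in $\mathcal U$ are both separable and infinite dimensional. Hence some unitary map sends $g_k$ to $f_{2k}$ for every $k$.

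Let $(e_n)$ be the image of the standard basis. Then $\|\mathbf Kh\|^2\ge\sum_k\sigma_{2k}^2\langle g_k,x\rangle^2$, and the claim follows from the monotonicity of $\sigma_k$. ∎

To prove the theorem, put $N_0:=0$, $I_i:=\mathbb N\cap(N_{i-1},N_i]$ and $d_i:=\lceil Bs\log N_i\rceil<|I_i|$. By Lemma II.2 and Markov's inequality, there is a $d_i\times|I_i|$ matrix $\Gamma_i$ with $\|\Gamma_i\|\le4\sqrt{N_i}$ that satisfies the inequality in Item 3 of that lemma.

Choose $G_i$ with $d_i$ orthonormal rows whose span contains the rows of $\Gamma_i$. Then $\|\Gamma_ix\|_2\le\|\Gamma_i\|\,\|G_ix\|_2$. Since $B\ge64$, we obtain
$$\|x_S\|_1\le\tfrac12\|x_{S^c}\|_1+\sqrt{N_i/\log N_i}\,\|G_ix\|_2\qquad(x\in\mathbb R^{I_i},\ |S|\le s).$$

Take the basis from Lemma III.9. Let $u_\star\in\Sigma_{s,N_i}$ have support $S$, let $\mathrm R(w)<\infty$, and write $h:=w-u_\star=\sum_nx_ne_n$. Sum the last inequality over the at most $s$ blocks that meet $S$. The Cauchy–Schwarz inequality gives
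$$\|x_S\|_1\le\tfrac12\|x_{S^c}\|_1+M_i\|\mathbf Kh\|.$$
Together with $\|x_{S^c}\|_1-\|x_S\|_1\le\mathrm R(w)-\mathrm R(u_\star)$, this yields

$$\|h\|\le\|x\|_1\le3\big(\mathrm R(w)-\mathrm R(u_\star)\big)+4M_i\|\mathbf Kh\|. \tag{III.7}$$

Minimizers exist because $\mathrm R$ is coercive and weakly lower semicontinuous. If $w$ minimizes (I.2), then $\mathrm R(w)\le\mathrm R(u_\star)$ and $\|\mathbf Kh\|\le2\delta$, so $\|h\|\le8M_i\delta$.

If $w$ minimizes (I.3), put $t:=\|\mathbf Kw-v_\delta\|$. Then $\mathrm R(w)-\mathrm R(u_\star)\le(\delta^2-t^2)/\alpha$ and $\|\mathbf Kh\|\le t+\delta$. For $\alpha=3\delta/(4M_i)$, inequality (III.7) gives
$$\|h\|\le4M_i\big(2\delta+t-t^2/\delta\big)\le9M_i\delta.\qquad∎$$

### E. Proof of Theorem III.6 and Corollary III.7

*Proof of Item 1.* Since $C_n$ is nondecreasing, we may assume that it is finite for all $n$.

In case (E), we have $\sum_{k>m}\sigma_k^2=O(\exp(-\tau_1m^\beta))$. For $\beta\ge1$, inequality (III.3) then gives the claim for all large $n$, with $\kappa=\tau_1\gamma^\beta/4$.

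For the other cases put
$$H(x):=\sum_k\log(1+x^2\sigma_k^2),\qquad x_N:=40As^{7/2}L_N\sqrt{\log N}.$$
By (III.4), $H(x_N)\ge\gamma s\log^2N$.

In case (P), with $\sigma_k\le ck^{-p}$, we have
$$H(x)\le\int_0^\infty\log(1+c^2x^2t^{-2p})\,dt=O(x^{1/p}).$$
Hence $L_N\ge\kappa(\log N)^{2p-1/2}$ for large $N$.

In case (E), let $x$ be large. Each term of $H(x)$ with $k\le(2\tau_1^{-1}\log x)^{1/\beta}$ is at most $3\log x$, and each later term is at most $\exp(-\tau_1k^\beta)$. Thus $H(x)=O((\log x)^{1+1/\beta})$. It follows that $\log L_N\ge\kappa(s\log^2N)^{\beta/(\beta+1)}$ for large $N$.

In both cases, an index $n\in[\sqrt N,N]$ at which $L_N$ is attained satisfies $C_n\ge\Theta_\kappa(n)$. ∎

*Proof of Item 2.* We apply Theorem III.5 with $N_1$ sufficiently large, and estimate $M_i$ for $N_{i-1}<n\le N_i$ and large $i$.

In case (P), take $N_{i+1}=2N_i$. Then $N_i\le2n$ and $m_i=O(s\log^2n)$. For fixed $s$ this gives $M_i=O(\sqrt n(\log n)^{2p-1/2})$.

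In case (E) with $\beta\ge1$, take $N_{i+1}=N_i^2$. Then $N_i\le n^2$, so

$$M_i\le\sqrt s\,n/\sigma_{2m_i}\qquad\text{with}\qquad m_i=O(s\log n). \tag{III.8}$$

Hence $\log M_i=O((s\log n)^\beta)$.

In case (E) with $\beta<1$, put $\theta:=\beta/(\beta+1)<1/2$. Take $N_i=2^{l_i}$, where $l_{i+1}=l_i+\lceil(sl_i^2)^\theta\rceil$. For large $l_1$ we have $l_{i+1}\le2l_i$ for all $i$. Therefore
$$\sum_{j\le i}sl_j\le s^{1-\theta}l_i^{1-2\theta}\sum_{j\le i}(l_{j+1}-l_j)\le2(sl_i^2)^{1-\theta}.$$
Since $\beta(1-\theta)=\theta$, both $m_i^\beta$ and $\log(N_i/n)$ are $O((s\log^2n)^\theta)$. This gives the required bound for $M_i$. ∎

*Proof of Item 3.* Define
$$\mu_n:=\sup\{\|h\|/\|\mathbf Kh\|:0\ne h\in\Sigma_{2s,n}\}.$$
The method finds the smallest $n'$ for which some $z\in\Sigma_{s,n'}$ satisfies $\|\mathbf Kz-v_\delta\|\le\delta$, and returns such a $z$. If $u_\star\in\Sigma_{s,n}$, then $n'\le n$ and $\|z-u_\star\|\le2\mu_n\delta$. It remains to construct a basis with small $\mu_n$.

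Take $N_{i+1}=N_i^2$ and the blocks $I_i=\mathbb N\cap(N_{i-1},N_i]$, with $N_0=0$. Let $G_1$ be the identity. For $i\ge2$ put
$$d_i:=\lceil s\log N_i\rceil\ \text{ in case (P)},\qquad d_i:=\lceil(s\log N_i)^{1/(\beta+1)}\rceil\ \text{ in case (E)}.$$
For large $N_1$ we have $4s\le d_i\le N_{i-1}<|I_i|$.

Let $W_i:=\operatorname{diag}(k^{-1/2}:k\in I_i)$ and let $\Gamma_i$ be a $d_i\times|I_i|$ Gaussian matrix. By Item 1 of Lemma II.2 and Markov's inequality, $\|\Gamma_iW_i\|\le4\sqrt{\log N_i}$ with probability at least $1/2$.

Apply Item 2 of that lemma, with $\varepsilon=N_i^{-6s/d_i}$, to every set of $2s$ columns. The total failure probability is at most $N_i^{2s}N_i^{-3s}<1/2$. So some $\Gamma_i$ satisfies both the norm bound and
$$\|\Gamma_ix\|_2\ge\tfrac16\sqrt{d_i}\,N_i^{-6s/d_i}\|x\|_2\qquad\text{for all }2s\text{-sparse }x.$$

Choose $G_i$ with $d_i$ orthonormal rows whose span contains the rows of $\Gamma_iW_i$. If $x$ is $2s$-sparse and supported in $I_i\cap[1,n]$, then
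$$\|x\|_2\le\sqrt n\,\|W_ix\|_2\le\sqrt n\,F_i\|G_ix\|_2,\qquad F_i:=24\sqrt{\frac{\log N_i}{d_i}}\;N_i^{6s/d_i}.$$
Put $F_1:=1$. For $n\in I_i$, the basis of Lemma III.9 satisfies
$$\mu_n\le\sqrt n\,\sigma_{2m_i}^{-1}\max_{j\le i}F_j.$$

In case (P), the $F_j$ are bounded and $m_i=O(s\log n)$. In case (E), both $\max_{j\le i}\log F_j$ and $m_i^\beta$ are $O((s\log n)^{\beta/(\beta+1)})$. This proves Item 3. ∎

*Proof of Corollary III.7.* If $\sigma_k\ge\exp(-O(k))$, take $N_{i+1}=N_i^2$ in Theorem III.5. The bound (III.8) holds for every $\mathbf K$ and gives $C_n\le n^{O(1)}$.

Conversely, suppose that $C_n\le n^{O(1)}$. For large $k$, apply (III.3) with $N=\lceil\exp(k/(\gamma s))\rceil$. Then $m\ge k$, and so $\sigma_k\ge1/(14AsC_N)\ge\exp(-O(k))$. ∎

**Remark III.10.** In case (P) and for $\beta<1$, Item 1 of Theorem III.6 cannot be strengthened to all large $n$. With $N_{i+1}=N_i^2$, Theorem III.5 gives, at the indices $n=N_i$, the smaller bounds
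$$O\big(\sqrt n(\log n)^{p-1/2}\big)\qquad\text{and}\qquad\sqrt n\exp\big(O((s\log n)^\beta)\big),$$
respectively. These match (III.3). Thus (III.3) is sharp along a subsequence, while (III.4) describes the additional cost of stability at all scales.

## IV. Conclusion

For operators of the classes (P) and (E) and fixed $s\ge2$, we determined the optimal growth of the worst-case constants in linear error estimates for ℓ¹-analysis regularization, up to the constant $\kappa$ in (I.4). Among frames satisfying Assumption III.1, this growth is attained by an orthonormal basis. It cannot be reduced by redundancy, non-tightness, or a better parameter choice. For Gaussian deconvolution it is superpolynomial, although a non-convex method achieves $n^{1/2+o(1)}$ in a suitable basis.

The bounds concern the worst signal in $\Sigma_{s,n}$, and the optimal bases are obtained by a probabilistic argument. We leave open the behavior of typical sparse signals and the construction of explicit optimal bases with fast transforms.
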